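# Sharp Violation Counts Beyond the Cube-Root Barrier for the Last Iterate of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth convex problems with finite-variance noise, the last iterate of stochastic gradient descent (SGD) can be forced to violate any rate $t^{-r}$ with $r>1/3$ infinitely often. We determine how often. For $1/3<r<1/2$ and under the conditional ABC condition, the optimal almost-sure growth exponent of the number of violations is $2r$ for deterministic schedules and $4r-1$ for stepsizes chosen from the past. Feedback therefore reduces the number of violations by a polynomial factor, although it cannot move the barrier. Two fixed one-dimensional instances give the lower bound for all schedules, and one four-dimensional instance gives it for all feedback rules. We also determine the sharp tradeoff between reaching one rate and violating a slower one. The upper bounds rest on a pathwise estimate of the objective gap in terms of past stepsizes and gradient norms.

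## 1 Introduction

A run of SGD produces one sequence of iterates, and an almost-sure rate asserts that only finitely many of them lie above a given curve. When the assertion fails, the failure can mean very different things. The run might miss the curve at a few isolated times, or it might spend most of its life above it.

This distinction matters for smooth convex objectives under the ABC second-moment condition (Khaled & Richtárik, 2023). Liu & Yuan (2024) obtained every almost-sure last-iterate exponent below $1/3$. Anonymous (2026) proved that $1/3$ is a barrier: for each deterministic schedule and each $r>1/3$, some one-dimensional instance has $\limsup_t t^r(f(x_t)-f^*)=\infty$ almost surely. Ou, Paudice & Wang (2026) proved that the barrier also holds for bounded *predictable* stepsizes, which may depend on everything observed before the current gradient. Both lower bounds assert infinitely many violations without counting them. This leads to our question:

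> *On how many of its first $T$ iterations must SGD miss a rate that lies beyond the cube-root barrier?*

Write $N_r(T)$ for the number of $t\le T$ with $f(x_t)-f^*>t^{-r}$. For $1/3<r<1/2$ we prove the following almost-sure statements.

1. **The answer for deterministic schedules is $T^{2r}$.** Every schedule has $N_r(T)\ge T^{2r-o(1)}$ for infinitely many $T$ on one of two fixed one-dimensional instances. An explicit schedule has $N_r(T)=o(T^{2r}\log^6T)$ on every instance.
2. **The answer for predictable stepsizes is $T^{4r-1}$.** On one fixed instance, every predictable rule has $N_r(T)\ge T^{4r-1-o(1)}$ for infinitely many $T$. An explicit rule has $N_r(T)=o(T^{4r-1}\log^{11}T)$ on every instance.

| Optimal growth exponent of $N_r$ | $r<1/3$ (known) | $1/3<r<1/2$ | $r\ge1/2$ |
|---|---|---|---|
| Deterministic schedules | $0$ | $2r$ | $1$ |
| Predictable stepsizes | $0$ | $4r-1$ | $1$ |

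Both exponents jump at the barrier. However slightly $r$ exceeds $1/3$, the worst case for a schedule has more than $T^{2/3}$ violations.

A heuristic calculation explains the table. To reach error $T^{-r}$ by time $T$ on a flat objective, the steps must have size about $T^{r-1}$. They inject a total squared displacement of about $T^{2r-1}$. Heavy-tailed noise can deliver this as roughly $T^{3r-1}$ shocks, each of which raises a quadratic objective above $T^{-r}$. A schedule does not know when a shock has occurred and needs $T^{1-r}$ iterations to undo it. A feedback rule can *increase* its stepsize to about $T^{-r}$ and recover in $T^r$ iterations, while still larger steps would themselves keep the error too high. Multiplying the number of shocks by the recovery time gives $T^{2r}$ and $T^{4r-1}$.

**Related work and positioning.** The closest results are those of Anonymous (2026) and Ou et al. (2026). From the first we take the opposition between shocks on a quadratic and slow progress on a flat objective. From the second we take the idea of placing both obstacles in separate coordinates of one instance. Ou et al. also exclude the rates $t^{-1/3}\log^{-p}t$ for $p>0$, a logarithmic refinement that we do not pursue. Counting violations requires in addition a lower bound on recovery times that holds for arbitrary stepsizes.

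Under bounded variance, the expected rate $\tilde O(t^{-1/2})$ of Liu & Zhou (2024) and Markov's inequality give the counting exponent $r+1/2$, which is larger than both of ours. Our upper bounds use the Moreau envelope with parameter given by the remaining stepsize sum. This potential appears in Grimmer & Shen (2026) and is developed by Condat & Richtárik (2026), in both cases for expected errors under deterministic schedules. We combine it with a self-normalized inequality of Bercu & Touati (2008). Shifting the remaining stepsize sum by a constant, and then intersecting events over all horizons, is also done by Peng, Tang & Jia (2026) for clipped SGD. Counting the deviations in an almost-sure limit theorem is a classical theme in probability (Slivka & Severo, 1970). We know of no earlier sharp count for the last iterate of SGD.

## 2 Problem Setup and Main Results

Let $f:\mathbb R^d\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a minimizer $z$. On a space with filtration $(\mathcal F_t)$, consider
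$$x_{t+1}=x_t-\alpha_tg_t,\qquad F_t:=f(x_t)-f^*.$$
The point $x_0$ is $\mathcal F_0$-measurable and square-integrable, and $g_t$ is $\mathcal F_{t+1}$-measurable. With $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_t]$, an instance is *admissible* if, for some finite $A,B,C\ge0$,
$$\mathbb E_t[g_t-\nabla f(x_t)]=0,\qquad \mathbb E_t\|g_t\|^2\le AF_t+B\|\nabla f(x_t)\|^2+C. \tag{1}$$
An *i.i.d. oracle* has the form $g_t=g(x_t,Z_t)$, where $Z_t$ is $\mathcal F_{t+1}$-measurable, independent of $\mathcal F_t$, and has a fixed law.

The stepsizes are *predictable* if each $\alpha_t\in[0,\infty)$ is $\mathcal F_t$-measurable. A predictable rule may be randomized, unbounded, and tailored to the instance. A *schedule* is a positive deterministic sequence chosen before the instance.

For $q>0$, define
$$N_q(T):=\#\{1\le t\le T:F_t>t^{-q}\},\qquad \nu(q):=\limsup_{T\to\infty}\frac{\log(1+N_q(T))}{\log T}.$$
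The random variable $\nu(q)$ lies in $[0,1]$ and is nondecreasing in $q$. In almost-sure asymptotic statements, constants and starting times may be random.

**The stepsizes.** Put
$$S_t:=\sum_{i<t}\alpha_i,\qquad e_t:=\alpha_t^2(1+\|g_t\|^2),\qquad W_t:=\sum_{t/2\le i<t}\frac{e_i}{1+S_t-S_i}.$$
For a target exponent $r$, let
$$\ell_t:=\log(t+3),\qquad \gamma_t:=(t+1)^{r-1}\ell_t^2,\qquad c_t:=\min\{1,(t+1)^{2r-1}\ell_t^6\},$$
and for $\kappa\in\{0,1\}$ set
$$\alpha_t:=\min\Big\{c_t,\ \max\{\gamma_t,\ \kappa W_t/\ell_t^2\}\Big\}. \tag{2}$$
For $\kappa=0$ this is a schedule. For $\kappa=1$ it is a predictable rule that uses only past gradient norms. Neither version requires $L,A,B,C$ or a horizon.

**Theorem 2.1 (Achievable violation counts).** *Let $r\in(1/3,1/2)$ and use (2). On every admissible instance, almost surely,*
$$F_t=o\big(t^{-(1-2r)}\log^7t\big), \tag{3}$$
*and, simultaneously for all $q\in(1-2r,r]$,*
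$$N_q(T)=\begin{cases}o\big(T^{r+q}\log^6T\big),&\kappa=0,\\[2pt] o\big(T^{2r+2q-1}\log^{11}T\big),&\kappa=1.\end{cases} \tag{4}$$

Taking $q=r$ shows that $F_t\le t^{-r}$ on a set of times of density one. The next two theorems show that, subject to this requirement, no polynomial exponent in (3) or (4) can be improved.

**Theorem 2.2 (Lower bound for arbitrary schedules).** *There are two fixed one-dimensional instances, $\mathcal I_{\rm flat}$ and $\mathcal I_{\rm quad}$, each with $L=1$, $x_0=1/2$ and additive i.i.d. centered noise of variance one, with the following property. For every schedule and every $r\in(1/3,1/2]$, at least one of these statements holds:*

*(a) on $\mathcal I_{\rm flat}$, $N_r(T)/T\to1$ almost surely;*

*(b) on $\mathcal I_{\rm quad}$, almost surely $\nu(q)\ge r+q$ for all $q\in(1-2r,r]$.*

*In either case $\nu(r)\ge2r$ almost surely on the corresponding instance.*

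This contains the cube-root lower bound of Anonymous (2026, Theorem 2.2), with the same normalization $L=B=C=1$, $A=0$. Indeed, given $r'>1/3$, apply the theorem with some $r<r'$. Infinitely many violations of $t^{-r}$ give $\limsup_t t^{r'}F_t=\infty$.

**Theorem 2.3 (Lower bound for arbitrary predictable stepsizes).** *There is one instance on $\mathbb R^4$, with an i.i.d. oracle and $L=B=1$, $A=0$, $C=3$, with the following property. For every predictable stepsize sequence, almost surely, every $r\in(1/3,1/2]$ satisfies at least one of these statements:*

*(a) $F_t>t^{-r}$ for all sufficiently large $t$;*

*(b) $\nu(q)\ge2r+2q-1$ for all $q\in(1-2r,r]$.*

*For a schedule, (b) can be strengthened to $\nu(q)\ge r+q$.*

On this instance, a run that reaches $t^{-r}$ even along a subsequence loses every almost-sure rate with exponent above $1-2r$. Since $1-2r<1/3$, beating the cube-root rate at some times forces a polynomially worse rate at others.

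Let $\nu_{\rm det}(r)$ be the infimum, over schedules, of the supremum of $\operatorname{ess\,sup}\nu(r)$ over admissible instances. Define $\nu_{\rm pred}(r)$ in the same way for predictable rules.

**Corollary 2.4 (Sharp counting exponents).** *Both quantities vanish for $0<r<1/3$. For $r>1/3$,*
$$\nu_{\rm det}(r)=\min\{2r,1\},\qquad \nu_{\rm pred}(r)=\min\{4r-1,1\}.$$

Rule (2) is derived from the following estimate, which applies to general stepsizes.

**Proposition 2.5 (Pathwise bound on the gap).** *Let the instance be admissible and let $\alpha_t\in[0,1]$ be predictable. Almost surely on the event $\{\sup_tF_t<\infty,\ S_t\to\infty\}$,*
$$F_t=O\Big(\frac1{S_t}+\log S_t\sum_{i<t}\frac{e_i}{1+S_t-S_i}\Big).$$

Appendix B proves Proposition 2.5 and Theorem 2.1. Appendices C and D prove the lower bounds, and Appendix E proves the corollary.

## 3 Proof Overview

### 3.1 Upper bound: from observed gradients to sparse violations

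Fix an integer $n$ and follow the Moreau envelope of $f$ at $x_i$ with parameter $n-S_i$. This parameter is predictable even when the stepsizes are adaptive. One step increases the envelope by at most a martingale increment plus a discounted multiple of $e_i$. The squared martingale increment is controlled by the envelope itself times the same discounted quantity. A self-normalized inequality then gives failure probabilities that are summable in $n$, although the noise has only two moments. This yields Proposition 2.5 and, for rule (2),
$$F_t=O\big(t^{-r}/\ell_t+\ell_tW_t\big).$$

It remains to count the times at which $W_t$ is large. Each $e_i$ contributes at most $2\ell_ie_i$ to $\sum_t\alpha_tW_t$. Up to logarithms, this leads to
$$\sum_{T\le t<2T}\alpha_tW_t\lesssim T^{2r-1}.$$
A violation at level $T^{-q}$ uses about $T^{r-1-q}$ of this budget under the schedule, and about $T^{-2q}$ under the feedback rule. Dividing gives (4).

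The feedback step is proportional to an estimate of the gap, in the spirit of Polyak (1969). Larger steps also create new shocks, which trigger further large steps. The factor $\ell_t^{-2}$ in (2) keeps the total cost of this cascade finite (Lemma B.2).

### 3.2 Lower bound: frequent shocks and slow recovery

For $s>0$, call $T\in\{1,2,4,\dots\}$ *$s$-active* if
$$\sum_{T\le t<2T}\min\{\alpha_t,T^{-s}\}\ge T^s. \tag{5}$$
The truncation matters. A rule that tolerates some violations could try to make all its progress in a few very large steps, and (5) gives such steps little credit.

**Case A: for some $s<r$, only finitely many $T$ are $s$-active.** We use a flat objective *with noise*. The small steps produce too little drift, and the large steps scatter the iterate. The rate $t^{-r}$ then fails at almost all times.

**Case B: for every $s<r$, infinitely many $T$ are $s$-active.** We use a quadratic, on which the error is governed by
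$$U_{t+1}=(1-\alpha_t)^2U_t+\alpha_t^2H_t,\qquad H_t\ge1.$$
By Cauchy–Schwarz, an active block is exposed to at least about $T^{2s+q-1}$ shocks of height $2T^{-q}$. Because $H_t\ge1$, no choice of stepsizes halves this height in fewer than about $T^q$ iterations.

For a schedule, we cut the block into intervals of constant truncated stepsize sum. A shock in one interval spoils the whole next interval. Short intervals are more likely to contain a shock, and long intervals are more costly to spoil. These two effects cancel and leave about $T^{s+q}$ violations, however irregular the schedule is.

## 4 Further Discussions

**Violations can be detected.** Under (2), estimate (B5) below shows that every sufficiently late time with $W_t\le t^{-r}\ell_t^{-2}$ satisfies $F_t\le t^{-r}$. The counting argument for (4) applies to the times that fail this observable test, with only the logarithmic powers changed.

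**The role of predictability.** Clipping makes the effective stepsize depend on the current gradient. Under bounded variance, clipped SGD attains $\tilde O(t^{-2/5})$ almost surely (Peng et al., 2026). Predictability therefore cannot be dropped from Theorem 2.3.

**What is not determined.** We do not treat $r=1/3$ or optimize the logarithmic factors. The lower bounds on $N_q(T)$ hold along infinitely many horizons, as the definition of $\nu$ reflects. The noise in Theorem 2.3 has a state-dependent direction, and we do not claim that theorem for additive noise.

## 5 Conclusion

The cube-root barrier says that a rate $t^{-r}$ with $r>1/3$ fails infinitely often in the worst case. For $r<1/2$, the least possible number of failures grows with exponent exactly $2r$ for schedules and exactly $4r-1$ for predictable rules. Feedback cannot prevent the shocks, but it shortens the recovery from each of them by a polynomial factor.

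## A Preliminary Results

### A.1 Smooth convex inequalities

Put $R_t:=\|x_t-z\|^2$ and $D:=A+2BL$. Convexity and smoothness give
$$\|\nabla f(x_t)\|^2\le2LF_t,\qquad F_t\le\tfrac L2R_t,\qquad \langle\nabla f(x_t),x_t-z\rangle\ge F_t.$$
For predictable $\alpha_t\in[0,1]$, condition (1) and an expansion of $R_{t+1}$ then yield
$$\mathbb E_t\|g_t\|^2\le DF_t+C,\qquad \mathbb E_tR_{t+1}\le R_t-(2\alpha_t-D\alpha_t^2)F_t+C\alpha_t^2. \tag{A1}$$
By induction, $x_t$ and $g_t$ are square-integrable for every $t$.

For $\lambda>0$, define
$$M_\lambda(x):=\min_y\Big\{f(y)-f^*+\frac{\|x-y\|^2}{2\lambda}\Big\}.$$
If $y$ is the unique minimizer, write $p_\lambda(x):=(x-y)/\lambda=\nabla f(y)$. Both $M_\lambda(x)$ and $p_\lambda(x)$ are continuous in $(\lambda,x)$.

**Lemma A.1 (Envelope inequalities).** *With $p=p_\lambda(x)$,*
$$\frac\lambda2\|p\|^2\le M_\lambda(x)\le\frac{\|x-z\|^2}{2\lambda},\qquad f(x)-f^*\le(2+L\lambda)M_\lambda(x). \tag{A2}$$
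*If $0\le\alpha\le1$ and $\lambda':=\lambda-\alpha\ge2$, then for every vector $g$,*
$$M_{\lambda'}(x-\alpha g)\le M_\lambda(x)-\alpha\langle p,g-\nabla f(x)\rangle+\frac{\alpha^2\|g\|^2}{\lambda'}. \tag{A3}$$

*Proof.* The identity $M_\lambda(x)=f(y)-f^*+\lambda\|p\|^2/2$ gives the first bound in (A2), and the test point $z$ gives the second. The third follows from the smoothness bound $f(x)\le f(y)+\lambda\|p\|^2+L\lambda^2\|p\|^2/2$.

For (A3), use $y$ as a test point. Since $x-\alpha g-y=\lambda'p-\alpha(g-p)$,
$$M_{\lambda'}(x-\alpha g)\le M_\lambda(x)-\frac\alpha2\|p\|^2-\alpha\langle p,g-p\rangle+\frac{\alpha^2\|g-p\|^2}{2\lambda'}.$$
Monotonicity of the gradient gives $\langle p,\nabla f(x)-p\rangle=\lambda^{-1}\langle x-y,\nabla f(x)-\nabla f(y)\rangle\ge0$. The last term of the display is at most $\alpha^2(\|g\|^2+\|p\|^2)/\lambda'$, and $\alpha^2/\lambda'\le\alpha/2$. □

### A.2 Probabilistic lemmas

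We use two standard facts.

- If $Y_t,h_t\ge0$ are adapted and $\mathbb E_tY_{t+1}\le Y_t+h_t$, then $Y_t$ has a finite limit almost surely on $\{\sum_th_t<\infty\}$ (Robbins & Siegmund, 1971).
- If $a_t\ge0$, $0<b_t\uparrow\infty$ and $\sum_ta_t/b_t<\infty$, then $\sum_{t\le T}a_t=o(b_T)$ (Kronecker's lemma).

**Lemma A.2 (Self-normalized bound, after Bercu & Touati, 2008).** *Let $\Delta_i$ be square-integrable and $\mathcal F_{i+1}$-measurable, with $\mathbb E_i\Delta_i=0$. For $\theta,u>0$, with probability at least $1-e^{-u}$,*
$$\sum_{i<j}\Delta_i\le\frac u\theta+\frac\theta2\sum_{i<j}\big(\Delta_i^2+\mathbb E_i\Delta_i^2\big)\qquad\text{for all }j.$$

*Proof.* The function $\log(1+x+x^2/2)-x+x^2/2$ vanishes at zero. Its derivative $x(2+x+x^2)/(2+2x+x^2)$ has the sign of $x$. Hence $e^{x-x^2/2}\le1+x+x^2/2$, and
$$\mathbb E_ie^{\theta\Delta_i-\theta^2\Delta_i^2/2}\le e^{\theta^2\mathbb E_i\Delta_i^2/2}.$$
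Thus $\exp\sum_{i<j}[\theta\Delta_i-\frac{\theta^2}2(\Delta_i^2+\mathbb E_i\Delta_i^2)]$ is a nonnegative supermartingale starting at one. Apply its maximal inequality. □

**Lemma A.3 (Counting adapted events).** *For finitely many events $E_t\in\mathcal F_{t+1}$, put $J:=\sum_t\mathbf 1_{E_t}$ and $P:=\sum_t\mathbb P(E_t\mid\mathcal F_t)$. For every $\mu>0$,*
$$\mathbb P(P\ge\mu,\ J\le\mu/4)\le e^{-\mu/4}.$$

*Proof.* Since $1-e^{-1}\ge1/2$, we have $\mathbb E_te^{-\mathbf 1_{E_t}}\le e^{-\mathbb P(E_t\mid\mathcal F_t)/2}$. Iterating gives $\mathbb Ee^{P/2-J}\le1$, and Markov's inequality finishes the proof. □

## B Proofs of Proposition 2.5 and Theorem 2.1

### B.1 The pathwise bound

*Proof of Proposition 2.5.* Write $\xi_i:=g_i-\nabla f(x_i)$. For an integer $n\ge3$ and a level $b\in\{1/n,2/n,\dots,1\}$, define the $\mathcal F_i$-measurable quantities
$$\lambda_i:=\max\{n-S_i,2\},\qquad Y_i:=M_{\lambda_i}(x_i),\qquad p_i:=p_{\lambda_i}(x_i).$$
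Let $\Delta_i:=-\alpha_i\langle p_i,\xi_i\rangle\mathbf 1\{Y_i\le b\}$. Then $\mathbb E_i\Delta_i=0$, and (A2) gives $\Delta_i^2\le2b\alpha_i^2\|\xi_i\|^2/\lambda_i$.

Apply Lemma A.2 with $u=3\log n$ and $\theta=12(\log n)/b$. With probability at least $1-n^{-3}$,
$$\sum_{i<j}\Delta_i\le\frac b4+12\log n\sum_{i<j}\frac{\alpha_i^2(\|\xi_i\|^2+\mathbb E_i\|\xi_i\|^2)}{\lambda_i}\qquad\text{for all }j. \tag{B1}$$
There are $n$ levels for each $n$. By Borel–Cantelli, almost surely (B1) holds for all large $n$ and all their levels.

Fix such an outcome for which also $\sup_iF_i<\infty$ and $S_t\to\infty$. There is a finite $K\ge1$ such that, for all $i$,
$$\|\xi_i\|^2+\mathbb E_i\|\xi_i\|^2\le2\|g_i\|^2+(4L+D)F_i+C\le K(1+\|g_i\|^2).$$
Given a large $t$, take $n:=\lceil S_t\rceil+2$. Then $\lambda_i=n-S_i$ for $i\le t$, and $\lambda_t\le3$. For $i<t$ we have $\lambda_i\ge\lambda_{i+1}\ge1+S_t-S_i$. Put
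$$X_t:=\sum_{i<t}\frac{e_i}{1+S_t-S_i},\qquad \beta:=\frac{1+\|x_0-z\|^2}{n}+13K(\log n)X_t.$$
It suffices to bound $F_t$ by a multiple of $\beta$ that does not depend on $t$. If $\beta>1/2$, then $F_t\le2\beta\sup_iF_i$.

Otherwise choose the level $b:=\lceil2\beta n\rceil/n\le1$, so that $2\beta\le b\le3\beta$. We show by induction that $Y_j\le b$ for all $j\le t$. By (A2), $Y_0\le\|x_0-z\|^2/(2n)\le b$. If $Y_i\le b$ for all $i<j$, the indicators in $\Delta_0,\dots,\Delta_{j-1}$ equal one. Summing (A3) and applying (B1) gives
$$Y_j\le Y_0+X_t+\frac b4+12K(\log n)X_t\le\beta+\frac b4\le b.$$
Finally, (A2) gives $F_t\le(2+3L)Y_t\le3(2+3L)\beta$. □

### B.2 The cost of feedback

In the rest of this appendix, the stepsizes are given by (2).

**Lemma B.1 (Discounted sums).** *For $k\in\{1,2\}$ and every $n$, pathwise,*
$$\sum_{t\le n}\frac{\alpha_tW_t}{c_t\ell_t^k}\le4\sum_{i<n}\frac{e_i}{c_i\ell_i^{k-1}}. \tag{B2}$$

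*Proof.* The term $e_i$ appears in $W_t$ exactly when $i<t\le2i$. In this range $c_t\ge c_i/2$ and $\ell_t\ge\ell_i$. Since all steps are at most one,
$$\sum_{t=i+1}^{2i}\frac{\alpha_t}{1+S_t-S_i}\le2\sum_{t=i+1}^{2i}\frac{\alpha_t}{1+S_{t+1}-S_i}\le2\log(1+S_{2i+1}-S_i)\le2\ell_i.$$
Exchanging the order of summation proves (B2). □

**Lemma B.2 (Weighted summability).** *Almost surely, $\sum_te_t/c_t<\infty$ and $\sup_tF_t<\infty$.*

*Proof.* Put $m_t:=\mathbb Ee_t/c_t<\infty$ and $P_n:=\sum_{t\le n}\mathbb E\alpha_t^2/c_t$. The series $\Gamma:=\sum_t\gamma_t^2/c_t$ converges, because its terms eventually equal $(t+1)^{-1}\ell_t^{-2}$.

By (2), either $\alpha_t\le\gamma_t$ or $\alpha_t\le W_t/\ell_t^2$. Hence $\alpha_t^2\le\gamma_t^2+\alpha_tW_t/\ell_t^2$, and (B2) with $k=2$ gives
$$P_n\le\Gamma+4\sum_{t\le n}m_t/\ell_t. \tag{B3}$$

Since $\alpha_t\le c_t\to0$, inequality (A1) implies that, after a deterministic time,
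$$\mathbb E_tR_{t+1}\le R_t-\alpha_tF_t+C\alpha_t^2. \tag{B4}$$
Taking expectations, summing, and using $c_t\le1$ gives $\sum_{t\le n}\mathbb E[\alpha_tF_t]\le K_0+CP_n$, with $K_0$ independent of $n$.

The bound $\alpha_t\le c_t$ and (A1) also give
$$\mathbb E_te_t/c_t\le(1+C)\alpha_t^2/c_t+D\alpha_tF_t.$$
Combining these estimates with (B3), we obtain constants $K_1,K_2$ independent of $n$ such that
$$\sum_{t\le n}m_t\le DK_0+(1+C+DC)P_n\le K_1+K_2\sum_{t\le n}m_t/\ell_t.$$
For all but finitely many $t$ we have $K_2/\ell_t\le1/2$. Absorbing those terms on the left proves $\sum_tm_t<\infty$, which implies the first claim.

In particular $\sum_t\alpha_t^2<\infty$ almost surely. By (B4) and the Robbins–Siegmund theorem, $R_t$ is almost surely bounded, and so is $F_t\le LR_t/2$. □

### B.3 Counting violations

*Proof of Theorem 2.1.* Fix an outcome on which the conclusions of Lemma B.2 and Proposition 2.5 hold. Then
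$$W_t\le\sum_{t/2\le i<t}e_i\le2c_t\sum_{i\ge t/2}e_i/c_i=o(c_t).$$
Also $\gamma_t=o(c_t)$. The cap in (2) is therefore eventually inactive, so $\alpha_t=\max\{\gamma_t,\kappa W_t/\ell_t^2\}$ for large $t$.

For large $t$ and all $i<t/2$, it follows that
$$S_t-S_i\ge\sum_{t/2\le j<t}\gamma_j\ge t^r\ell_t^2/4.$$
In particular $S_t\to\infty$. Split the sum in Proposition 2.5 at $t/2$, and use $\sum_ie_i<\infty$ and $S_t\le t$. For some finite $K$ and all large $t$,
$$F_t\le K\big(t^{-r}/\ell_t+\ell_tW_t\big). \tag{B5}$$
Since $W_t=o(c_t)$ and $r>1-2r$, this proves (3).

By (B2) with $k=1$,
$$\sum_t\frac{\alpha_tW_t}{c_t\ell_t}<\infty. \tag{B6}$$
Let $q\in(1-2r,r]$. If $t$ is large and $F_t>t^{-q}$, then (B5) gives $W_t\ge t^{-q}/(2K\ell_t)$. Using $\alpha_t\ge\gamma_t$, the corresponding term of (B6) is at least a positive constant times
$$t^{-(r+q)}\ell_t^{-6}.$$
If $\kappa=1$, we can instead use $\alpha_t\ge W_t/\ell_t^2$. The term is then at least a positive constant times
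$$t^{-(2r+2q-1)}\ell_t^{-11}.$$
Both $r+q$ and $2r+2q-1$ are positive. Kronecker's lemma, applied to the indicators of $\{F_t>t^{-q}\}$, gives (4). The probability-one event did not depend on $q$. □

## C Tools for the Lower Bounds

### C.1 A limit on the speed of recovery

**Lemma C.1.** *Let $h:[0,\infty)\to[0,\infty)$ be nondecreasing and $1$-Lipschitz, with $h(0)=0$. Let $0<\rho\le1$ and $\theta\ge\rho h(\rho)$. If $y,\alpha\ge0$ and $y_+^2\ge(y-\alpha h(y))^2+\alpha^2$, then*
$$\min\{y_+^2,\rho^2\}\ge\min\{y^2,\rho^2\}-2\theta\min\{\alpha,\theta/2\}.$$

*Proof.* The right side is at most $\rho^2$, so it suffices to bound $y_+^2$. If $\alpha\ge1$, then $y_+^2\ge1\ge\rho^2$. If $\alpha<1$, the map $y\mapsto y-\alpha h(y)$ is nonnegative and nondecreasing. With $\bar y:=\min\{y,\rho\}$,
$$y_+^2\ge(\bar y-\alpha h(\bar y))^2+\alpha^2\ge\bar y^2-(2\theta\alpha-\alpha^2).$$
Finally, $2\theta\alpha-\alpha^2\le\min\{2\theta\alpha,\theta^2\}$. □

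### C.2 Violations in an active block

Let $H\ge1$ have the law
$$\mathbb P(H\ge h)=\frac1{h(1+\log h)^2}\qquad(h\ge1). \tag{C1}$$
Integrating the tail gives $\mathbb EH=2$. Let each $H_t$ have this law, be $\mathcal F_{t+1}$-measurable, and be independent of $\mathcal F_t$. For predictable stepsizes and $U_0\ge0$, define
$$U_{t+1}:=(1-\alpha_t)^2U_t+\alpha_t^2H_t. \tag{C2}$$

**Lemma C.2 (Counting lemma).** *Let $0<q<s<1/2$ and $2s+q>1$, and put*
$$\mathcal H_T^q:=\{t:\ T<t\le3T,\ U_t\ge T^{-q}\}.$$
*Almost surely, every sufficiently large $s$-active $T=2^k$ satisfies*
$$|\mathcal H_T^q|\ge2^{-8}k^{-3}\,T^{2s+2q-1}. \tag{C3}$$
*If the stepsizes are deterministic, then almost surely every sufficiently large $s$-active $T=2^k$ satisfies*
$$|\mathcal H_T^q|\ge2^{-16}k^{-4}\,T^{s+q}. \tag{C4}$$

*Proof.* Throughout, $k$ is large in terms of $s$ and $q$. Put $\epsilon:=T^{-q}\le1/16$ and $a_t:=\min\{\alpha_t,\epsilon\}$. Since $\epsilon\ge T^{-s}$, an active $T$ satisfies $\sum_{T\le t<2T}a_t\ge T^s$.

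*Step 1: shocks.* Call $t\in[T,2T)$ a *shock* if $a_t^2H_t\ge2\epsilon$. A shock at $t$ gives $U_{t+1}\ge2\epsilon$. Lemma C.1, with $h(y)=y$ and $\rho^2=\theta=2\epsilon$, shows that $\min\{U_i,2\epsilon\}$ decreases by at most $4\epsilon a_i$ at step $i$. Hence
$$t\text{ is a shock},\quad j>t,\quad\sum_{t<i<j}a_i\le\tfrac14\qquad\Longrightarrow\qquad U_j\ge\epsilon. \tag{C5}$$

Let $\pi_t$ be the conditional probability of a shock at $t$ given $\mathcal F_t$. We claim that
$$\pi_t\ge\frac{a_t^2-T^{-2}}{4\epsilon k^2}. \tag{C6}$$
This is trivial if $a_t<1/T$. Otherwise $2\epsilon/a_t^2\in[1,T^2]$, and the claim follows from (C1) and $(1+2k\log2)^2\le2k^2$.

*Step 2: predictable stepsizes.* If $T$ is active, Cauchy–Schwarz gives $\sum_{T\le t<2T}a_t^2\ge T^{2s-1}$. By (C6),
$$\sum_{T\le t<2T}\pi_t\ge\mu:=\frac{T^{2s+q-1}}{8k^2}.$$
By Lemma A.3, the probability that $T$ is active and has at most $\mu/4$ shocks is at most $e^{-\mu/4}$. This is summable in $k$.

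Let $n:=\lfloor1/(4\epsilon)\rfloor$, so that $1/(8\epsilon)\le n\le T$. By (C5), a shock at $t$ places $t+1,\dots,t+n$ in $\mathcal H_T^q$.

We next bound the overlap of these intervals. A shock requires $H_t\ge2/\epsilon$. These latter events are independent and have probability at most $\epsilon/2$ each. A given time is therefore covered by $k$ or more of the intervals with probability at most $(n\epsilon/2)^k\le8^{-k}$. The union bound over the $2T$ times in $(T,3T]$ is $2\cdot4^{-k}$, which is summable.

By Borel–Cantelli, almost surely every large active $T$ has more than $\mu/4$ shocks and overlap less than $k$. Thus $|\mathcal H_T^q|\ge n\mu/(4k)$, which gives (C3).

*Step 3: deterministic stepsizes.* Fix a large active $T$. Starting at $T$, cut $[T,2T)$ into consecutive intervals $I_1,\dots,I_m$, closing each interval as soon as its sum of $a_t$ reaches $1/16$. Discard the remainder. Each sum lies in $[1/16,1/8]$, so $m\ge7T^s$. The lengths $n_j:=|I_j|$ satisfy $1/(16\epsilon)\le n_j<T$.

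Call $j<m$ *useful* if $n_{j+1}\ge n_j/2$. The lengths are positive integers below $2^k$, so they cannot halve $k$ times in succession. There are therefore at least $\lfloor(m-1)/k\rfloor\ge T^s/k$ useful indices. Sort these indices into $k$ dyadic classes by length. We obtain a number $w$ and a set $\mathcal J$ of useful indices with
$$|\mathcal J|\ge T^s/k^2,\qquad w\le n_j<2w\quad(j\in\mathcal J).$$
The lower bound on the lengths and the disjointness of the intervals give
$$1/(32\epsilon)\le w\le k^2T^{1-s}.$$

For $j\in\mathcal J$, Cauchy–Schwarz and $w=o(T)$ give
$$\sum_{t\in I_j}(a_t^2-T^{-2})\ge\frac1{512w}-\frac{2w}{T^2}\ge\frac1{1024w}.$$
By (C6), $\sum_{t\in I_j}\pi_t\ge\zeta:=(4096\,\epsilon wk^2)^{-1}$, and $\zeta\le1$. The shocks are now independent. Each $I_j$ with $j\in\mathcal J$ therefore contains a shock with probability at least $1-e^{-\zeta}\ge\zeta/2$, independently of the others.

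Put
$$\mu':=|\mathcal J|\zeta/2\ge2^{-13}k^{-6}T^{2s+q-1}.$$
By Lemma A.3, at least $\mu'/4$ of these intervals contain a shock, except with probability at most $e^{-\mu'/4}$. This is summable in $k$.

If $I_j$ contains a shock, then $I_{j+1}\subset\mathcal H_T^q$ by (C5). For $j\in\mathcal J$, the intervals $I_{j+1}$ are disjoint and have length at least $w/2$. By Borel–Cantelli, almost surely for all large active $T$,
$$|\mathcal H_T^q|\ge\frac{\mu'w}8=\frac{|\mathcal J|}{2^{16}\epsilon k^2}.$$
This gives (C4). □

### C.3 The flat profile and inactive blocks

Define
$$\psi(0):=0,\qquad \psi(y):=\tfrac12e^{-(\log y)^2}\quad(0<y\le1),\qquad \psi(y):=\tfrac12\quad(y\ge1),$$
and let $\phi(y):=\int_0^y\psi$. For $y=e^{-w}$ with $w>0$, we have $\psi'(y)=we^{w-w^2}\in[0,1]$, because $\log w\le w-1\le w^2-w$. Thus $\psi$ is continuously differentiable, nondecreasing and $1$-Lipschitz.

For $b>0$, put $\rho_b(t):=\exp(-\sqrt{b\log t})$. Then
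$$\psi(\rho_b(t))=\tfrac12t^{-b},\qquad\rho_b(t)=t^{-o(1)},\qquad\frac{\rho_{b'}(t)}{\rho_b(t)}=e^{-(\sqrt{b'}-\sqrt b)\sqrt{\log t}}. \tag{C7}$$
For $0<b<r$ and all large $t$,
$$\phi(\rho_b(t)/2)>t^{-r}. \tag{C8}$$
To see this, choose $b'\in(b,r)$. Eventually $\rho_b/2\ge2\rho_{b'}$, and $\phi(2\rho_{b'})\ge\rho_{b'}\psi(\rho_{b'})=t^{-b'-o(1)}$.

**Lemma C.3 (Truncated step budget).** *Let $s>0$. If only finitely many $T$ are $s$-active, there is a finite $K$ such that*
$$\sum_{i<t}\min\{\alpha_i,t^{-s}\}\le Kt^s\qquad(t\ge1).$$

*Proof.* An inactive block $[T,2T)$ with $T\le t$ contributes less than $T^s$, because $t^{-s}\le T^{-s}$. These bounds form a geometric series. The index $0$ and the finitely many active blocks contribute a bounded amount. □

## D Proofs of Theorems 2.2 and 2.3

### D.1 Arbitrary schedules

Let $G_t$ be i.i.d. standard Gaussian variables, independent of $(H_t)$. Both instances start at $x_0=1/2$:
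$$\begin{aligned}
\mathcal I_{\rm flat}:&\quad f(x)=\phi(|x|),&&g_t=f'(x_t)+G_t,\\
\mathcal I_{\rm quad}:&\quad f(x)=x^2/2,&&g_t=x_t+\sqrt{H_t/2}\,G_t.
\end{aligned}$$
Each objective is convex, has a $1$-Lipschitz derivative, and has minimum value zero at the origin. Each noise law is centered with variance one.

*Proof of Theorem 2.2.* Fix a schedule and $r\in(1/3,1/2]$.

**Case A: for some $s\in(0,r)$, only finitely many $T$ are $s$-active.** Consider $\mathcal I_{\rm flat}$. Choose $s<b_1<b_2<b_3<r$, fix a large $t$, and abbreviate $\rho_j:=\rho_{b_j}(t)$. By (C7), we may assume that $\rho_2\le\min\{\alpha_0,1/2\}$ and $\rho_3\le\rho_1/8$.

Let $m<t$ be the largest index with $\sum_{m\le i<t}\alpha_i^2\ge\rho_2^2$. It exists and is deterministic. By maximality, $\sum_{m<i<t}\alpha_i^2<\rho_2^2$, so each of these later steps is at most $1/2$.

The inequality $\alpha\le\min\{\alpha,t^{-s}\}+t^s\alpha^2$ and Lemma C.3 give $\sum_{m<i<t}\alpha_i\le(K+1)t^s$. For large $t$, therefore,
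$$\psi(\rho_1)\sum_{m<i<t}\alpha_i\le(K+1)t^{s-b_1}\le\rho_3. \tag{D1}$$

Put $V_j:=\sum_{j\le i<t}\alpha_iG_i$, and let $E$ be the event that $|V_j|\le\rho_1/4$ for all $m<j<t$. Kolmogorov's maximal inequality, applied in reverse order, gives $\mathbb P(E^c)\le16\rho_2^2/\rho_1^2$. Summing the updates from $j$ to $t-1$ gives
$$x_j-\alpha_jf'(x_j)-V_j=x_t+\sum_{j<i<t}\alpha_if'(x_i). \tag{D2}$$

Suppose that $E$ occurs and $F_t\le t^{-r}$. By (C8), $|x_t|\le\rho_3$. We show by backward induction that $|x_j|\le\rho_1$ for $m<j<t$. If this holds at all later indices, then (D1) bounds the right side of (D2) in absolute value by $2\rho_3$. Since $\alpha_j\le1/2$ and $|f'(x)|\le|x|$,
$$|x_j|/2\le|x_j-\alpha_jf'(x_j)|\le\rho_1/4+2\rho_3\le\rho_1/2.$$
This completes the induction. Taking $j=m$ in (D2) now gives
$$|x_m-\alpha_mf'(x_m)-V_m|\le2\rho_3.$$

The variable $V_m$ is Gaussian, has variance at least $\rho_2^2$, and is independent of $x_m$. The event in the last display thus has unconditional probability at most $2\rho_3/\rho_2$. By (C7), there is $\delta>0$ such that, for all large $t$,
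$$\mathbb P(F_t\le t^{-r})\le16\frac{\rho_2^2}{\rho_1^2}+2\frac{\rho_3}{\rho_2}\le e^{-\delta\sqrt{\log t}}.$$
Hence $\sum_tt^{-1}\mathbf 1\{F_t\le t^{-r}\}$ has finite expectation. By Kronecker's lemma, the times with $F_t\le t^{-r}$ have density zero almost surely. This proves (a).

**Case B: for every $s\in(0,r)$, infinitely many $T$ are $s$-active.** Consider $\mathcal I_{\rm quad}$ and fix $q\in(1-2r,r]$. There are rational pairs $(s,q')$ arbitrarily close to $(r,q)$ with
$$s<r,\qquad0<q'<\min\{q,s\},\qquad2s+q'>1. \tag{D3}$$
Fix one such pair.

Conditionally on the whole sequence $(H_i)$, the iterate $x_t$ is Gaussian with variance $U_t/2$, where $U$ solves (C2) with $U_0=0$. The set $\mathcal H_T^{q'}$ is determined by $(H_i)$. For $t$ in this set, the conditional density of $x_t$ is at most $T^{q'/2}/\sqrt\pi$, so
$$\mathbb P\big(F_t\le t^{-q}\mid(H_i)\big)\le\frac{2\sqrt2}{\sqrt\pi}\,T^{-(q-q')/2}\le2T^{-(q-q')/2}.$$
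By the conditional Markov inequality, the probability that more than half the times in $\mathcal H_T^{q'}$ satisfy $F_t\le t^{-q}$ is at most $4T^{-(q-q')/2}$. This is summable over dyadic $T$.

Almost surely, then, $N_q(3T)\ge|\mathcal H_T^{q'}|/2$ for all large dyadic $T$. Applying (C4) along the active values gives $\nu(q)\ge s+q'$. Letting $(s,q')\to(r,q)$ through rational pairs yields $\nu(q)\ge r+q$ almost surely. Intersect these events over rational $q$. Monotonicity of $\nu$ extends the bound to all $q\in(1-2r,r]$, which proves (b). □

### D.2 Arbitrary predictable stepsizes

A feedback rule could try to exploit favourable noise. We prevent this by using planar noise orthogonal to the current position. That planar martingales can imitate the norms of high-dimensional ones is classical (Kallenberg & Sztencel, 1991).

Write $x=(u,v)\in\mathbb R^2\times\mathbb R^2$ and set
$$f(u,v):=\tfrac12\|u\|^2+\phi(\|v\|),\qquad u_0=v_0=(1,0).$$
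For $v\ne0$, the Hessian of the second term has eigenvalues $\psi'(\|v\|)$ and $\psi(\|v\|)/\|v\|$. Both lie in $[0,1]$ and tend to zero at the origin. Hence $f$ is convex with a $1$-Lipschitz gradient, and $f^*=0$.

For $w\in\mathbb R^2\setminus\{0\}$, let $w^\perp$ be the rotation of $w/\|w\|$ by a right angle, and put $0^\perp:=(1,0)$. With a Rademacher sign $\sigma$ independent of $H$, define the i.i.d. oracle
$$g(x,(H,\sigma)):=\nabla f(x)+\sigma\big(\sqrt H\,u^\perp,\ v^\perp\big).$$
It is unbiased, and $\mathbb E\|g\|^2=\|\nabla f(x)\|^2+3$. By orthogonality, $U_t:=\|u_t\|^2$ satisfies (C2), and
$$\|v_{t+1}\|^2=\big(\|v_t\|-\alpha_t\psi(\|v_t\|)\big)^2+\alpha_t^2. \tag{D4}$$

*Proof of Theorem 2.3.* Fix predictable stepsizes and an outcome on which Lemma C.2 holds for all rational pairs satisfying its hypotheses. The rest of the argument is pathwise. Let $r\in(1/3,1/2]$.

**Case A: for some $s\in(0,r)$, only finitely many $T$ are $s$-active.** Choose $b\in(s,r)$. For a given $t$, apply Lemma C.1 to (D4) at every step $i<t$, with $h=\psi$, $\rho=\rho_b(t)$ and $\theta=t^{-b}$. Since $\|v_0\|=1\ge\rho$ and $\theta/2\le t^{-s}$, Lemma C.3 gives
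$$\|v_t\|^2\ge\rho_b(t)^2-2t^{-b}\sum_{i<t}\min\{\alpha_i,t^{-s}\}\ge\rho_b(t)^2-2Kt^{s-b}.$$
By (C7), the right side is eventually at least $\rho_b(t)^2/4$. Then (C8) gives $F_t>t^{-r}$, which proves (a).

**Case B: for every $s\in(0,r)$, infinitely many $T$ are $s$-active.** Let $q\in(1-2r,r]$ and choose a rational pair as in (D3). For large $T$, every $t\in\mathcal H_T^{q'}$ satisfies
$$F_t\ge U_t/2\ge T^{-q'}/2>t^{-q}.$$
Thus $N_q(3T)\ge|\mathcal H_T^{q'}|$. Along the active values, (C3) gives $\nu(q)\ge2s+2q'-1$. For a schedule, (C4) gives $\nu(q)\ge s+q'$. Letting $(s,q')\to(r,q)$ proves (b) and its strengthening. □

## E Proof of Corollary 2.4

For $0<r<1/3$, the schedule $\alpha_t=(t+1)^{-2/3}$ gives $t^rF_t\to0$ almost surely on every admissible instance (Anonymous, 2026, Theorem 2.1). Then $N_r$ is bounded, and both exponents vanish.

For $1/3<r<1/2$, take $q=r$. Theorem 2.1 gives $\nu_{\rm det}(r)\le2r$ and $\nu_{\rm pred}(r)\le4r-1$. In Theorems 2.2 and 2.3, alternative (a) gives $\nu(r)=1$, and alternative (b) gives the matching lower bound.

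For $r\ge1/2$, apply Theorem 2.3 with both exponents equal to $1/2$. Under every predictable rule, and hence under every schedule, it gives $\nu(1/2)=1$ almost surely. Since $\nu$ is nondecreasing and at most one, $\nu(r)=1$. □
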